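# The Cost of Fixed Thresholds in Large-Margin Kernel Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal regression rule compares a real-valued score with thresholds, which may be learned or, as in rounding, fixed in advance. We study the cost of fixing them when the data lie in the unit ball of $\ell_2$, carry $r$ labels, and are linearly separable with margin $\gamma$. Learned thresholds then need polynomially many examples. Suppose instead that a kernel bounded by 1 and thresholds at least 1 apart are fixed in advance, both optimally. For fixed $r\ge4$ and $\gamma\to0$, we show that the norm needed to guarantee error $1/\ln(1/\gamma)$ is $\exp(\Theta(\gamma^{-\theta_r}))$ for even $r$ and $\exp(\Theta(\gamma^{-\theta_r}\ln(1/\gamma)))$ for odd $r$, where $\theta_r=1-2^{1-\lfloor r/2\rfloor}$. For rounding with $r\ge5$, it is $r^{\Theta(1/\gamma)}$. The same expressions give the sample complexity of kernel algorithms with uniformly bounded coefficients and score stability at most 1.

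## 1 Introduction

The simplest way to predict a label from $[r]=\{1,\ldots,r\}$ is to run a regression algorithm and round its output. A second way is to learn the thresholds between labels together with the score. With linear scores the second approach is clearly more expressive. With kernels the comparison is less clear, since a nonlinear transformation of the score can move any distinct thresholds to the half-integers. One might therefore expect a good kernel, perhaps with a good numerical coding of the labels, to make threshold learning unnecessary.

In this paper we show that, for linearly separable data in high dimension, this expectation is correct for up to three labels and wrong from four labels on.

### 1.1 Previous Results

Agarwal [1] proved generalization bounds for both approaches. For rounding, these include black-box bounds and a bound in terms of score stability, each applied to support vector regression (SVR). For learned thresholds, they include a margin bound for the algorithm of Chu & Keerthi [2].

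The stability inequality of Bousquet & Elisseeff [3] used in [1] has since been sharpened [4–6] to a form that is optimal up to constants [7]. These improvements concern the difference between expected and empirical error. They do not say whether a stable regression algorithm can make the empirical error small. Work on consistency and approximation error in ordinal regression [8, 9] concerns the limit of infinite data, where the norm of the score plays no role.

The closest quantitative results come from binary classification. Shalev-Shwartz et al. [10] introduced the use of the kernel $1/(2-\langle x,x'\rangle)$ to approximate a steep function of a linear score, at a norm exponential in the steepness. Our upper bounds use their kernel and their reduction to power series. Daniely et al. [11] proved lower bounds for arbitrary kernels by averaging over rotations. Their results concern convex surrogate losses on noisy data.

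Exponential lower bounds on the norm needed to approximate a two-valued function at *every* point also follow from methods of communication complexity [12, 13], and we do not claim that phenomenon as new. Those methods bound a linear functional of the score. They do not directly control a score that is enormous on a small fraction of the instances, which the ordinal regression loss permits. We know of no earlier bounds for optimally placed fixed thresholds.

### 1.2 Our Results

Let $k=\lfloor r/2\rfloor-1$, and define
$$\Gamma_r(\gamma)=\begin{cases}\gamma^{-(1-2^{-k})},& r\text{ even},\\ \gamma^{-(1-2^{-k})}\ln(1/\gamma),& r\text{ odd}.\end{cases}$$
The table gives the *logarithm* of the norm needed, with the best bounded kernel fixed in advance, to reach error $1/\ln(1/\gamma)$ on all distributions separable with margin $\gamma$. Each entry is tight up to a constant factor as $\gamma\to0$.

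| $r$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Rounding | $\gamma^{-1/2}$ | $\gamma^{-1}$ | $\gamma^{-1}$ | $\gamma^{-1}$ | $\gamma^{-1}$ |
| Best fixed thresholds | $\gamma^{-1/2}$ | $\gamma^{-1/2}\ln\frac1\gamma$ | $\gamma^{-3/4}$ | $\gamma^{-3/4}\ln\frac1\gamma$ | $\gamma^{-7/8}$ |

Thus uneven thresholds help from five labels on, but every two further labels halve the saving in the exponent. For a constant error $\epsilon\le1/36$, the lower bounds hold with $\gamma^{1-18\epsilon}$ in place of $\gamma$.

After describing the setting (Section 2), we show that every bounded kernel behaves like a polynomial kernel on some separable distribution (Section 3). We then bound the growth of polynomials that jump between two labels (Section 4). This gives lower bounds on the norm, and on the sample size of the score-stable kernel algorithms defined below. It also covers SVR with any bounded kernel and any positive regularization parameter (Section 5). In particular, no sharpening of the SVR bounds in [1] can give a polynomial guarantee on all separable distributions when $r\ge4$. We end with matching constructions (Section 6).

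## 2 Ordinal Regression with Fixed Thresholds

Let $X$ be the unit ball of $\ell_2$. A threshold vector $\beta^1\le\dots\le\beta^{r-1}$ divides the real line into intervals $I_y=[\beta^{y-1},\beta^y)$, where $\beta^0=-\infty$ and $\beta^r=\infty$. The rule $g_{f,\beta}$ predicts $y$ when $f(x)\in I_y$. Its error under a distribution $\mathcal D$ on $X\times[r]$ is
$$L^{\rm ord}_{\mathcal D}(g_{f,\beta})=\mathbf E_{(x,y)\sim\mathcal D}\,|g_{f,\beta}(x)-y|.$$
Write $y^j=+1$ if $j<y$, and $y^j=-1$ otherwise.

**Definition 1 (Separability).** *$\mathcal D$ is $\gamma$-separable if there are $w\in X$ and a threshold vector $b$ such that $y^j(\langle w,x\rangle-b^j)\ge\gamma$ for all $j$, almost surely.*

Clipping $b$ to $[-2,2]$ preserves this property when $\gamma\le1$, so we assume $|b^j|\le2$.

**Definition 2 (Scale).** *A scale is a threshold vector $\beta$ with $\beta^{j+1}-\beta^j\ge1$ for all $j$. The rounding scale is $\beta^j=j+\frac12$.*

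The spacing condition fixes the units, since shrinking $f$ and $\beta$ together leaves the rule unchanged.

A *kernel* is any symmetric positive semidefinite function $K$ on $X\times X$ with $K(x,x)\le1$. We write $\|\cdot\|_K$ for the norm of its reproducing kernel Hilbert space (RKHS). No continuity or invariance is assumed. The kernel and scale may depend on $r$, $\gamma$, the target error and the sample size, but they are chosen before the distribution.

**Definition 3 (Kernel algorithm).** *A kernel algorithm with sample size $m$ maps each $S=((x_i,y_i))_{i\le m}$ to a function*
$$f_S=\alpha_0+\sum_{i=1}^m\alpha_iK(x_i,\cdot),$$
*where the coefficients are arbitrary functions of $S$ such that $\|\alpha\|_1=\sum_{i\ge1}|\alpha_i|$ is bounded uniformly in $S$. As in [1], it has score stability $\nu$ if replacing one example changes $f_S(x)$ by at most $\nu$, for every $x$.*

The bound on the coefficients may be arbitrarily large, and it does not enter our results.

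Throughout, $0<\gamma\le2^{-12}$ and $0<\epsilon\le1/36$. The symbols $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. Their values may change from line to line.

## 3 From Arbitrary Kernels to Polynomial Kernels

Averaging a kernel over rotations controls the mean of a score, whereas we need to control its individual values. We therefore restrict the kernel to a suitable subset of $X$. The combination of Ramsey's theorem with an interchange of limits is familiar from Banach space theory [15], and a related argument is used in communication complexity [16].

For $z\in\mathbb C$, put $t(z)=\frac12+\frac z4$.

**Lemma 1.** *For every kernel $K$ and every $\eta>0$, there are a finite set $X_0\subset X$, a vector $w\in X$, a measurable family of distributions $(P_z)_{z\in[-1,1]}$ on $X_0$, and a polynomial $\varphi$ with nonnegative coefficients and $\varphi(1)\le1$, such that:*

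1. *$|\langle w,x\rangle-t(z)/2|\le\eta$ on the support of $P_z$.*
2. *$K(x,x)\ge\varphi(1)-\eta$ on $X_0$.*
3. *For all $z,z'\in[-1,1]$ and independent $x\sim P_z$, $x'\sim P_{z'}$,*
$$\mathbf E\big(K(x,x')-\varphi(t(z)t(z'))\big)^2\le\eta.$$

*Proof. Step 1: a homogeneous subset.* Fix an even integer $n$ and orthonormal vectors $e_{i,l}$, for $i\in[n]$ and $l\in\mathbb N$. Identify a word $a\in\mathbb N^n$ with the unit vector $n^{-1/2}\sum_ie_{i,a_i}$. Call a product of $n$ two-element subsets of $\mathbb N$ a *box*.

The product Ramsey theorem [14, Section 5.1] states that, for every finite coloring of the boxes and every $q$, there are sets $H_1,\dots,H_n$ of size $q+2$ such that all boxes in $\prod_iH_i$ have the same color. Color each box by the $K$-Gram matrix of its $2^n$ words, listed lexicographically, with entries rounded to multiples of $1/q$.

Discard the largest letter of each $H_i$, and rename the others $0,\dots,q$ in increasing order. Any two remaining words $a,a'$ lie in a common box: in positions where they agree, use the discarded letter as the second element. Hence $K(a,a')$ is within $1/q$ of a function of the pattern $(\operatorname{sgn}(a_i-a_i'))_{i\le n}$. There are finitely many patterns, so these functions converge along a subsequence of values of $q$. The limit defines a positive semidefinite function $K_\infty$ on $\{0,1,\dots\}^n$, with diagonal at most 1.

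*Step 2: the form of the limit.* Fix a position $i$ and two words. Let $u_l$ and $v_l$ be their feature vectors under $K_\infty$ after their $i$th letters are replaced by $l$. Then $\langle u_l,v_{l'}\rangle$ takes one value for $l<l'$ and one value for $l>l'$. Along a subsequence, $u_l$ and $v_l$ converge weakly to some $u$ and $v$. Taking iterated limits in the two orders shows that both values equal $\langle u,v\rangle$.

Thus $K_\infty(a,a')$ depends only on the set of positions where $a$ and $a'$ agree. By Möbius inversion,
$$K_\infty(a,a')=\sum_{A\subseteq[n]}\pi_A\,\mathbf I_{\{a_i=a_i'\ \forall i\in A\}}$$
for some real numbers $\pi_A$ with sum at most 1.

These numbers are nonnegative. Let $U_l$ be uniform on $\{1,\dots,l\}$. Consider the signed product measure with factor $\delta_0-U_l$ in the positions of $A$, and factor $U_l$ elsewhere. Integrated against this measure in both arguments, the indicator indexed by $B$ gives zero unless $B\supseteq A$, in which case it gives $(1+1/l)^{|A|}l^{-|B\setminus A|}$. The integral of $K_\infty$ is nonnegative and tends to $\pi_A$ as $l\to\infty$.

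*Step 3: removing influential positions.* Put $J_i=\sum_{A\ni i}\pi_A(3/4)^{|A|}$. Since $l(3/4)^l\le2$ for all $l$, we have $\sum_iJ_i\le2$. Let $V$ consist of the $n/2$ positions with the smallest $J_i$. Then $J_i\le4/n$ on $V$. Define
$$\varphi(u)=\sum_{A\subseteq V}\pi_Au^{|A|},\qquad w=n^{-1/2}\sum_{i\in V}e_{i,0}.$$

To draw a word at level $z$, give each position in $V$ the letter 0 independently with probability $t(z)$. Fill all remaining positions independently and uniformly from $\{1,\dots,q\}$. Then $\langle w,x\rangle$ has mean $t(z)/2$ and variance at most $1/n$.

Take independent words at levels $z,z'$, and let $Z$ be the set of their common zeros. Except with probability at most $n/q$, they agree exactly on $Z$. Each position of $V$ belongs to $Z$ independently with probability $u=t(z)t(z')\le9/16$. Therefore $\sum_{A\subseteq Z}\pi_A$ has mean $\varphi(u)$, and its variance is at most
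$$\sum_{\substack{A,B\subseteq V\\A\cap B\ne\emptyset}}\pi_A\pi_B\,u^{|A\cup B|}\le\sum_{i\in V}J_i^2\le\frac8n.$$
Here we used $u^{|A\cup B|}\le(3/4)^{|A|+|B|}$.

Let $P_z$ be the law of the word conditioned on the event in Part 1. For large $n$ that event has probability at least $1/2$, so conditioning multiplies the expectation in Part 3 by at most 4. Taking $n$ large, and then $q$ large along the subsequence, gives Part 3. It also gives Part 2, because $K_\infty(a,a)\ge\varphi(1)$. □

**The hard distributions.** Let $\delta=16\gamma$ and $\eta\le\gamma$, and fix labels $y_-<y_+$. Draw $s\in[\delta,1]$ with density proportional to $1/s$, and let $z=\pm s$ with a uniform sign. Draw $x\sim P_z$ and give it the label $y_\pm$ with the same sign. Call the resulting distribution $\mathcal D_\eta(y_-,y_+)$.

By Part 1, $\langle w,x\rangle-\frac14$ has the sign of $z$ and absolute value at least $\gamma$. Hence this finitely supported distribution is $\gamma$-separable: take $b^j=-2$ for $j<y_-$, $b^j=2$ for $j\ge y_+$, and $b^j=\frac14$ otherwise.

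## 4 Growth Bounds for Polynomials

The *logarithmic measure* of $F\subseteq(0,1]$ is $\int_Fds/s$. For a polynomial $Q$, write
$$M_Q(s)=\max_{|z|\le s}\ln^+|Q(z)|,\qquad \operatorname{osc}(Q)=\max_{|z|\le1}|Q(z)-Q(0)|,$$
where $z$ is complex. The next lemma is a form of Carleman's classical estimate (see [17]). We include a proof for completeness.

**Lemma 2.** *Let $0<s_1\le s_2\le1$. Suppose that $|Q(-s)|\le1$ for all $s\in[s_1,s_2]$ outside a set of logarithmic measure at most $\xi$. Then, with $\kappa=\frac12$,*
$$M_Q(s_1)\le33\,(e^\xi s_1/s_2)^\kappa\,M_Q(s_2).$$
*If also $|Q(s)|\le1$ for the same values of $s$, the inequality holds with $\kappa=1$.*

*Proof.* We may assume $s_2\ge2es_1$, since otherwise the claim is trivial. Let $\chi$ be a smooth, convex, nondecreasing function that vanishes on $(-\infty,0]$. Then $u=\chi(\ln|Q|)$ is smooth, nonnegative and subharmonic. Write $z=e^{\tau+i\vartheta}$ and $H(\tau)=(\int_0^{2\pi}u^2\,d\vartheta)^{1/2}$.

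The function $H$ is nondecreasing because $u^2$ is subharmonic. The Poisson inequality gives
$$\max_{|z|\le s_1}u\le3H(\ln2s_1)/\sqrt{2\pi},$$
so we may assume $H(\ln2s_1)>0$. Using $u_{\tau\tau}\ge-u_{\vartheta\vartheta}$, integration by parts and Cauchy–Schwarz, we obtain
$$HH''+(H')^2=\int(u_\tau^2+uu_{\tau\tau})\,d\vartheta\ge(H')^2+\int u_\vartheta^2\,d\vartheta.$$
Thus $H''\ge0$.

On a nonexceptional circle, $u$ vanishes at one point, or at two antipodal points in the second case. Wirtinger's inequality then gives $H''\ge\kappa^2H$. Consequently $W=H'+\kappa H$ is nondecreasing, and $W'\ge\kappa W$ outside a set of $\tau$ of measure at most $\xi$. It follows that
$$\kappa H(\ln2s_1)\le W(\ln2s_1)\le(2e\cdot e^\xi s_1/s_2)^\kappa\,W(\ln s_2-1).$$
By convexity, $W(\ln s_2-1)\le H(\ln s_2)\le\sqrt{2\pi}\max_{|z|\le s_2}u$. Combine these inequalities, note that $12e<33$, and let $\chi(v)$ tend uniformly to $\max(v,0)$. □

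**Definition 4 (Fit).** *Given a scale, a real polynomial $p$ $(\delta,\xi)$-fits a pair of labels $y_-<y_+$ if*
$$\operatorname{dist}(p(-s),I_{y_-})\le0.1\quad\text{and}\quad\operatorname{dist}(p(s),I_{y_+})\le0.1$$
*for all $s\in[\delta,1]$ outside a set of logarithmic measure at most $\xi$.*

The exponents come from the following observation. A polynomial of moderate size that stays in a short interval and then jumps must overshoot. The interval in which it lands must therefore be long. But a long interval is harder to jump over, which forces the next one to be much longer still.

**Lemma 3.** *Let $r\ge4$, fix a scale, and suppose $\zeta=2\delta e^{3\xi}\le\frac12$. Suppose every pair of labels is $(\delta,\xi)$-fitted by some polynomial $p$ with $\operatorname{osc}(p)\le A$. Put $L=\ln(2A+2)$. Then:*

1. *$L\ge c_r\Gamma_r(\zeta)$.*
2. *For the rounding scale with $r\ge5$, $L\ge c\,\zeta^{-1}\ln r$.*

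*Proof.* Put $s_1=2\delta e^\xi$, so that $\zeta=e^{2\xi}s_1$. Since $\ln(s_1/\delta)>\xi$, each fitting polynomial has a nonexceptional point $s_*\in[\delta,s_1]$.

*Part 1.* Let $I_{y_0}$ be a shortest bounded interval of the scale. Apply an affine map of slope at most 1 to the scale and the polynomials, so that $I_{y_0}=[-\frac12,\frac12)$. This preserves the hypotheses.

Suppose that at least $h+1$ labels lie above $y_0$, where $h\ge1$. For $1\le j\le h$, let $R_j$ be the left endpoint of $I_{y_0+j+1}$, and put $\Delta_j=\ln(R_j+0.1)$. Then $R_j\ge3/2$, and so $\ln(R_j-0.1)\ge\Delta_j/2$.

Let $p$ fit $(y_0,y_0+j+1)$. At nonexceptional points, $|p(-s)|\le0.6$ and $p(s)\ge R_j-0.1$. Thus $|p|\le2A+0.6$ on the unit disc, which gives $M_p(1)\le L$ and $\Delta_j\le L$. Also $M_p(s_1)\ge\Delta_j/2$. Lemma 2 with $\kappa=\frac12$ yields
$$\Delta_j\le66\,(e^\xi s_1/s)^{1/2}M_p(s)\qquad(s_1\le s\le1).\tag{1}$$
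In particular, $\Delta_h\le66\sqrt\zeta\,L$.

If $j<h$, then $|p(\pm s)|\le e^{\Delta_{j+1}}$ at nonexceptional points. Lemma 2 with $\kappa=1$, applied to $e^{-\Delta_{j+1}}p$, gives
$$M_p(s)\le\Delta_{j+1}+33e^\xi sL\qquad(s_1\le s\le1).\tag{2}$$
Take $s=\Delta_{j+1}/(e^\xi L)\le1$. If $s\ge s_1$, then (1) and (2) give
$$\Delta_j\le C_0\sqrt{\zeta L\,\Delta_{j+1}},\qquad C_0=66\cdot34.\tag{3}$$
If $s<s_1$, then $\Delta_j\le\Delta_{j+1}\le\zeta L$, and (3) again holds.

The numbers $v_j=\Delta_j/(C_0^2\zeta L)$ therefore satisfy $v_j\le\sqrt{v_{j+1}}$ and $v_h\le\zeta^{-1/2}$. Hence $v_1\le\zeta^{-2^{-h}}$, that is,
$$L\ge C_0^{-2}\,\Delta_1\,\zeta^{-(1-2^{-h})},\qquad\text{where }\Delta_1\ge\ln1.6.\tag{4}$$
Reflecting the scale and replacing $p(z)$ by $-p(-z)$ gives the same result for the labels below $y_0$.

If $r=2k+2$, one side of $y_0$ has at least $k+1$ labels, and (4) with $h=k$ proves the claim.

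Now let $r=2k+3$, and put $\iota=2^{-k-1}$. Since $\zeta^{-\iota}\ge\iota\ln(1/\zeta)$, a bound $L\ge c\,\zeta^{-(1-\iota)}$ suffices. If one side of $y_0$ has at least $k+2$ labels, (4) gives such a bound. We may therefore assume that both sides have $k+1\ge2$ labels and that $L\le\zeta^{-(1-\iota)}$. By reflection, assume also that $I_{y_0+1}$ is at least as long as $I_{y_0-1}$.

Let $p$ fit $(y_0-1,y_0+1)$. Then $|p(\pm s)|\le e^{\Delta_1}$ at nonexceptional points. Moreover, $p(s_*)\ge0.4$ and $p(-s_*)\le-0.4$. Thus $p$ has a zero in the unit disc, so $M_p(1)\le L$. Lemma 2 with $\kappa=1$ shows that $|p|\le e^{\Delta_1+33}$ on the disc of radius $s_1\zeta^{-\iota}\le1$. The Schwarz lemma, applied to $p(z)-p(-z)$ on this disc, gives
$$0.8\le2e^{\Delta_1+33}\zeta^\iota.$$
Hence $\Delta_1+34\ge\iota\ln(1/\zeta)$. Since $\Delta_1\ge\ln1.6$, it follows that $\Delta_1\ge c_r\ln(1/\zeta)$. Inequality (4) with $h=k$ completes this case.

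*Part 2.* Let $p$ fit $(2,r-1)$ on the rounding scale. Put $a=(r-3)/2\ge1$, and define
$$P=p-\frac{r+1}2,\qquad Q=\frac{P^2-a^2-0.36}{1.2\,a}.$$
At nonexceptional points, $|P(\pm s)|\in[a-0.6,a+0.6]$, so $|Q(\pm s)|\le1$.

The values $P(\pm s_*)$ have opposite signs, so $P$ has a zero in $[-s_1,s_1]$. At that zero, $|Q|=a/1.2+0.3/a\ge\max(1.13,\,a/1.2)$. Thus $M_Q(s_1)\ge c\ln r$.

The zero also gives $|P|\le2A$ on the unit disc, and hence $a\le2A+0.6$. Therefore $|Q|\le4A^2+a+0.3\le e^{2L}$ there. Lemma 2 with $\kappa=1$ now gives $c\ln r\le66\,\zeta L$. □

## 5 Lower Bounds for Regression-Based Algorithms

Put $\bar\gamma=\gamma^{1-18\epsilon}$. Our first bound holds however the score is found.

**Theorem 1 (Norm bound).** *Let $r\ge4$, and fix a kernel $K$ and a scale $\beta$. Suppose that for every finitely supported $\gamma$-separable $\mathcal D$ there is a function $f=\alpha_0+f_0$, with $\alpha_0\in\mathbb R$ and $\|f_0\|_K\le N$, such that $L^{\rm ord}_{\mathcal D}(g_{f,\beta})\le\epsilon$. Then*
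$$\ln(N+2)\ge c_r\Gamma_r(\bar\gamma).$$
*For the rounding scale with $r\ge5$, $\ln(N+2)\ge c\,\bar\gamma^{-1}\ln r$.*

*Proof.* Fix $y_-<y_+$, and let $\mu$ be the law of $(z,x)$ in the construction of $\mathcal D=\mathcal D_\eta(y_-,y_+)$. Suppose that a function $f$ and a real polynomial $p$ satisfy
$$L^{\rm ord}_{\mathcal D}(g_{f,\beta})\le2\epsilon,\qquad\mu\{|f(x)-p(z)|>0.1\}\le\epsilon.\tag{5}$$
Then $p(z)$ is farther than $0.1$ from the correct interval with probability at most $3\epsilon$. The set of $s$ for which this happens at $z=s$ or $z=-s$ has probability at most $6\epsilon$. Thus $p$ $(\delta,\xi)$-fits the pair with $\xi=6\epsilon\ln(1/\gamma)$. For these parameters, $\zeta=32\bar\gamma\le\frac12$ and $\Gamma_r(\zeta)\ge c\,\Gamma_r(\bar\gamma)$. By Lemma 3, it suffices to establish (5), for each pair, with $\operatorname{osc}(p)\le2N$.

Let $T$ and $T'$ be the integral operators on $L_2(\mu)$ with kernels $K(x,x')$ and $\varphi(t(z)t(z'))$. Both are positive and have finite rank. Lemma 1 bounds their Hilbert–Schmidt distance by $\sqrt\eta$. Hence, by [18, Theorem X.1.1],
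$$\|T^{1/2}-T'^{1/2}\|\le\|T-T'\|^{1/2}\le\eta^{1/4}.$$
The natural map $J$ from the RKHS of $K$ into $L_2(\mu)$ satisfies $JJ^*=T$. By polar decomposition, $J$ and $T^{1/2}$ map their unit balls onto the same set. The corresponding statement holds for $T'$.

It follows that the function $f_0$ given by the hypothesis is within $N\eta^{1/4}$, in $L_2(\mu)$, of a polynomial
$$p_0(z)=\sum_lg_l\sqrt{\varphi_l}\;t(z)^l,\qquad\sum_lg_l^2\le N^2,$$
where the $\varphi_l$ are the coefficients of $\varphi$. By Cauchy–Schwarz, $|p_0|\le N$ on the unit disc. So $p=\alpha_0+p_0$ has $\operatorname{osc}(p)\le2N$, and (5) holds for small $\eta$ by Chebyshev's inequality. □

A large norm need not by itself imply a large sample. The next result gives that implication for kernel algorithms with the stability required by the direct stability bound of [1, Theorem 5], and for regularized regression.

**Theorem 2 (Sample size bound).** *Let $r\ge4$, and fix a kernel $K$ and a scale $\beta$. Consider a kernel algorithm with sample size $m$ that satisfies one of the following:*

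*(a) It has score stability $\nu$.*

*(b) For all $S$, $\|f_S-\alpha_0\|_K^2\le\nu\|\alpha\|_1$.*

*If $\mathbf E_{S\sim\mathcal D^m}L^{\rm ord}_{\mathcal D}(g_{f_S,\beta})\le\epsilon$ for every finitely supported $\gamma$-separable $\mathcal D$, then the conclusions of Theorem 1 hold with $m\nu$ in place of $N$.*

*Proof.* Fix a pair of labels and draw $S$ from $\mathcal D_\eta(y_-,y_+)$. Let $z_i$ be the level of $x_i$, and put
$$t_i=t(z_i),\qquad\sigma=\varphi(1)-\varphi(0),\qquad p_S(z)=\alpha_0+\sum_i\alpha_i\varphi(t_i\,t(z)).$$
For $|u|\le1$ we have $|\varphi(u)-\varphi(0)|\le\sigma|u|$. Since $|t_it(z)|+|t_it(0)|\le\frac9{16}+\frac38<1$ on the unit disc,
$$\operatorname{osc}(p_S)\le\sigma\|\alpha\|_1.$$

Write $o(1)$ for a quantity that tends to zero in probability as $\eta\to0$, with the algorithm fixed. Part 3 of Lemma 1 and the uniform bound on $\|\alpha\|_1$ give the following. If $x\sim P_z$ is independent of the sample given the levels, then
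$$f_S(x)=p_S(z)+o(1).\tag{6}$$
At a training point there is an additional diagonal term:
$$f_S(x_i)=p_S(z_i)+\alpha_i\rho_i+o(1),\qquad\rho_i=K(x_i,x_i)-\varphi(t_i^2).\tag{7}$$
By Part 2 of Lemma 1, $\rho_i\ge(1-t_i^2)\sigma-\eta\ge\frac7{16}\sigma-\eta$.

In case (a), draw two further independent points $x_i',x_i''\sim P_{z_i}$, and let $S^i$ be $S$ with $x_i$ replaced by $x_i'$. Equation (6) for $S^i$ gives $f_{S^i}(x_i)-f_{S^i}(x_i'')=o(1)$. By stability,
$$|f_S(x_i)-f_S(x_i'')|\le2\nu+o(1).$$
Equations (6) and (7) then give $|\alpha_i\rho_i|\le2\nu+o(1)$. Summing over $i$, we get $\sigma\|\alpha\|_1\le5m\nu+o(1)$.

In case (b), the matrix $(\varphi(t_it_j))_{i,j}$ is positive semidefinite, so
$$\nu\|\alpha\|_1\ge\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\ge\sum_i\rho_i\alpha_i^2-o(1)\ge\frac{7\sigma}{16m}\|\alpha\|_1^2-o(1).$$
Multiplying by $\sigma\le1$ and solving for $\sigma\|\alpha\|_1$ gives the same bound.

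By Markov's inequality, the error of the algorithm is at most $2\epsilon$ with probability at least $\frac12$. By (6), the second condition in (5) holds for $f_S$ and $p_S$ with probability tending to 1. For small $\eta$, some sample therefore satisfies (5) with $\operatorname{osc}(p_S)\le5m\nu+1$. This holds for every pair of labels, so Lemma 3 applies as before. □

**Example 1 (Lower bound for SVR-based algorithms).** Consider minimizing
$$\frac1m\sum_i\ell(f(x_i),y_i)+\lambda\|f\|_K^2$$
over the RKHS, where $\lambda>0$ and each $\ell(\cdot,y):\mathbb R\to\mathbb R$ is convex and minimized at $y$. This includes kernel ridge regression and the SVR algorithm in Examples 1 and 2 of [1].

The minimizer is $f_S=\sum_i\alpha_iK(x_i,\cdot)$, where $-2\lambda m\alpha_i$ is a subgradient of $\ell(\cdot,y_i)$ at $f_S(x_i)$. Comparison with $f=0$ bounds $f_S$ uniformly in $S$, and so it bounds the coefficients. Convexity gives $\alpha_i(y_i-f_S(x_i))\ge0$. Hence
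$$\|f_S\|_K^2=\sum_i\alpha_if_S(x_i)\le r\|\alpha\|_1,$$
and condition (b) holds with $\nu=r$, however small $\lambda$ is.

For $\gamma$ below an absolute constant, expected error at most $\epsilon$ after rounding, on all $\gamma$-separable distributions, therefore requires
$$m\ge\exp(c\,\bar\gamma^{-1/2})\quad(r=4),\qquad m\ge r^{\,c/\bar\gamma}\quad(r\ge5).$$

## 6 Matching Upper Bounds

We use the kernel $K_0(x,x')=1/(2-\langle x,x'\rangle)=\sum_{l\ge0}2^{-l-1}\langle x,x'\rangle^l$, following [10]. Let $p(u)=\sum_lp_lu^l$ be a real entire function with $|p|\le M$ on $|u|\le2$. Cauchy's estimate gives $|p_l|\le M2^{-l}$, so for every $w\in X$,
$$\|p(\langle w,\cdot\rangle)\|_{K_0}^2\le\sum_l2^{l+1}p_l^2\le4M^2.\tag{8}$$

The next lemma constructs a jump whose overshoot matches (3). It is built from a function familiar as the Fourier transform of the Kaiser–Bessel window [19].

**Lemma 4.** *Let $D>0$ and $\Delta\ge\max(1,\gamma D)$, and put $H=100\Delta^2/(\gamma D)$. There is a real entire function $\phi$ such that:*

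1. *$0\le\phi\le e^{3H}$ on $\mathbb R$.*
2. *$\phi(-s)\le\gamma/s$ and $\phi(s)\ge e^\Delta$ for all $s\ge\gamma$.*
3. *$|\phi(z)|\le e^{C(D+H)}$ for $|z|\le4$.*

*Proof.* Put $a=DH=100\Delta^2/\gamma$ and $s_0=H/D\ge100\gamma$. Define
$$\psi(z)=\Big(\frac{\sin\omega}{\omega}\Big)^4,\quad\text{where }\omega^2=D^2z(z-s_0),\qquad\phi(z)=a\int_{-\infty}^z\psi.$$
Since $\sin\omega/\omega$ is even in $\omega$, the function $\psi$ is entire. It is nonnegative on $\mathbb R$, and $|\psi|\le e^{4|\omega|}$ everywhere.

At a real point at distance $s>0$ from $[0,s_0]$, we have $\omega^2\ge as$, so $\psi\le\min(1,(as)^{-2})$. This gives $\phi(0)\le2$ and $\phi(-s)\le1/(as)\le\gamma/s$.

On $[0,s_0]$ we have $|\omega|\le H/2$. Since $H\ge100$, it follows that $\phi\le4+H^2e^{2H}\le e^{3H}$ on $\mathbb R$.

On $[\gamma/2,\gamma]$ we have $-\omega^2\ge a\gamma/4=25\Delta^2$. As $(\sinh v)/v\ge e^{v/2}$ for $v\ge5$, this gives $\phi(\gamma)\ge(a\gamma/2)e^{10\Delta}\ge e^\Delta$. Part 2 follows because $\phi$ is nondecreasing.

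Finally, $|z|\le4$ implies $|\omega|\le4D+H$, so $|\phi(z)|\le2+4DHe^{16D+4H}$. □

**Theorem 3 (Upper bound).** *For $r\ge4$ there is a scale $\beta$, depending only on $r$ and $\gamma$, such that every $\gamma$-separable distribution admits an $f$ with*
$$\|f\|_{K_0}\le N=\exp(C_r\Gamma_r(\gamma)),\qquad y^j(f(x)-\beta^j)\ge\gamma/12\ \text{ for all }j,\text{ almost surely}.$$
*The same holds for the rounding scale, with $N=C/\gamma$ for $r\in\{2,3\}$, $N=\exp(C\gamma^{-1/2})$ for $r=4$, and $N=r^{C/\gamma}$ for $r\ge5$.*

*In each case, if $m\ge(24rN/(\gamma\epsilon))^2$, some kernel algorithm with score stability at most 1 has expected error at most $\epsilon$ on all $\gamma$-separable distributions.*

*Proof. The scale.* Let $k=\lfloor r/2\rfloor-1\ge0$ and $D=\Gamma_r(\gamma)$. Put
$$(R_1,\tau)=\Big(2,\frac1{4r}\Big)\ \text{ for even }r,\qquad(R_1,\tau)=\Big(\frac8\gamma,\frac\gamma{4r}\Big)\ \text{ for odd }r.$$
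For $j=1,\dots,k$, let $\phi_j$ and $H_j$ be given by Lemma 4 with $\Delta=\Delta_j=\ln(2R_j/\tau)$, and set
$$R_{j+1}=R_j+(3/\gamma)e^{3H_j}.$$
The scale consists of $\pm R_1,\dots,\pm R_k$, together with $0$ for even $r$, or $\pm1$ for odd $r$.

Write $\gamma D=\Lambda\gamma^{2^{-k}}$, where $\Lambda=1$ for even $r$ and $\Lambda=\ln(1/\gamma)$ for odd $r$. Then $\Delta_j\ge\Delta_1\ge\Lambda\ge\max(1,\gamma D)$, so Lemma 4 applies. Also $\Delta_1\le C_r\Lambda$ and $\Delta_{j+1}\le\Delta_j+3H_j+\ln(4/\gamma)$. Using $\ln(4/\gamma)\le C_r\gamma^{-2^{-k}}$, induction gives
$$\Delta_j\le C_r\,\gamma D\,\gamma^{-2^{j-1-k}},\qquad H_j\le C_r\,\gamma D\,\gamma^{-2^{j-k}}\le C_rD\qquad(j\le k).\tag{9}$$

*The score.* Let $(w,b)$ separate the distribution. For even $r$, let $o$ be the middle entry of $b$, and put $h=0$ and $\varrho=6$. For odd $r$, write the two middle entries as $o\pm h$, and put $\varrho=h+\gamma/2\le3$. Write the remaining entries as $o\pm d_j^\pm$, with $h\le d_1^\pm\le\dots\le d_k^\pm$. With $v=u-o$, define
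$$p(u)=\frac v\varrho+\tau\sum_{j=1}^k\left(\frac{v\,\phi_j(v-d_j^+)}{d_j^++\gamma}+\frac{v\,\phi_j(-v-d_j^-)}{d_j^-+\gamma}\right),$$
and let $f(x)=p(\langle w,x\rangle)$. For $k\ge1$, Lemma 4, (8) and (9) give $\|f\|_{K_0}\le e^{C_rD}$. For $k=0$, (8) gives $\|f\|_{K_0}\le C/\gamma$.

We check the margins for $v\ge0$; the other case is symmetric. On the data, $v\le3$ and all terms of $p$ are nonnegative. Each $\phi_j$ is evaluated at an argument of absolute value at least $\gamma$. Call the corresponding term, including its factor $\tau$, *on* if that argument is positive and *off* otherwise.

An off term with parameter $d$ and argument $-s$ is at most
$$\tau\,\frac{(d+s)\gamma}{(d+\gamma)s}\le\tau.$$
An on term with index $j$ has $v\ge d_j^++\gamma$, so it lies between $2R_j$ and $R_{j+1}-R_j$. The linear term and all off terms together contribute at most $R_1-1$.

If the last threshold below $u$ is $o+d_j^+$, the on terms are exactly those for $d_1^+,\dots,d_j^+$. Then $R_j+1\le p(u)\le R_{j+1}-1$, as required. Otherwise no term is on, so $p(u)\le R_1-1$, and one of the following holds:

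- $r$ is even and $v\ge\gamma$. Then $p(u)\ge\gamma/6$.
- $r$ is odd and $v\ge h+\gamma$. Then $p(u)\ge1+\gamma/6$.
- $r$ is odd and $v\le h-\gamma$. Then $0\le p(u)\le1-\gamma/2+\gamma/4$.

All margins are thus at least $\gamma/6$.

*Rounding.* For $r\le4$, consecutive thresholds of the scale above are 2 apart. So $f/2+(r+1)/2$ has margin $\gamma/12$ on the rounding scale.

For $r\ge5$, let $n=\lceil\log_4(8r)\rceil$, and define
$$\psi(z)=\Big(\frac{\sin(4z/\gamma)}{4z/\gamma}\Big)^{2n},\qquad\Phi(z)=\frac{\int_{-\infty}^z\psi}{\int_{-\infty}^\infty\psi}.$$
The denominator is at least $\frac\gamma24^{-n}$, and each tail beyond $\pm\gamma$ has integral at most $\gamma16^{-n}$. Thus $\Phi$ is within $1/(4r)$ of the unit step function outside $(-\gamma,\gamma)$. Also $|\Phi(z)|\le r^{C/\gamma}$ for $|z|\le4$. The function $p(u)=1+\sum_j\Phi(u-b^j)$ is therefore within $\frac14$ of the label, and (8) bounds its norm.

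*Learning.* Minimize the empirical mean of
$$\sum_j\Big(1-\frac{12}\gamma\,y^j(f(x)-\beta^j)\Big)_+$$
plus $\lambda\|f\|_{K_0}^2$. This loss is convex, is $G$-Lipschitz in $f(x)$ with $G=12r/\gamma$, and dominates the ordinal regression loss. The coefficients of the minimizer satisfy $\|\alpha\|_1\le G/(2\lambda)$.

As in [3], strong convexity gives $2\lambda\|f_S-f_{S'}\|_{K_0}^2\le2G\|f_S-f_{S'}\|_{K_0}/m$ for samples differing in one example. So the score stability is $G/(\lambda m)$, and the expected loss exceeds the expected empirical loss by at most $G^2/(\lambda m)$. Comparison with the function constructed above bounds the empirical loss by $\lambda N^2$. Taking $\lambda=\epsilon/(2N^2)$ proves the claim. □

If $\epsilon\le1/\ln(1/\gamma)$, then $\gamma\le\bar\gamma\le e^{18}\gamma$. Theorems 1–3 therefore combine as follows.

**Corollary 1.** *Fix $r\ge4$, let $\gamma\to0$, and let $\gamma\le\epsilon\le1/\ln(1/\gamma)$. Consider the least norm that guarantees error $\epsilon$ on all $\gamma$-separable distributions, and the least sample size at which a kernel algorithm with score stability at most 1 does so in expectation. Optimized over the kernel and the scale, both are $\exp(\Theta(\Gamma_r(\gamma)))$. Optimized over the kernel with the rounding scale, both are $\exp(\Theta(\gamma^{-1/2}))$ for $r=4$ and $r^{\Theta(1/\gamma)}$ for $r\ge5$.*

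**Example 2 (Comparison with the Chu–Keerthi algorithm).** Consider the version of this algorithm in [1, Eq. (19)], with the linear kernel. On $\gamma$-separable data, the pair $(w/\gamma,b/\gamma)$ has zero loss and squared norm at most $4r/\gamma^2$. The loss is a sum of hinges of affine functions of the pair, so it is jointly convex and $2r$-Lipschitz. The argument at the end of the last proof gives expected error at most $\epsilon$ once $m\ge64r^3/(\gamma\epsilon)^2$, for a suitable $\lambda$. In particular, this holds on the hard distributions of Section 3.

## 7 Conclusion

For linearly separable data in $\ell_2$, learning the thresholds gives an advantage that no fixed bounded kernel and no fixed scale can recover once there are four labels. At error $1/\ln(1/\gamma)$, we have determined the cost of fixed thresholds up to a factor in the exponent that depends only on $r$.

Three questions remain. For constant error $\epsilon$, our upper and lower bounds differ by the replacement of $\gamma$ with $\gamma^{1-18\epsilon}$, and we have not determined the exact exponent. The Ramsey argument gives no useful bound on the dimension of the hard distributions, so it would be interesting to know how early the separation appears. Finally, our distributions are chosen after the kernel, and the lower bounds do not cover kernels drawn at random or learned from the sample.
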